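# Kernel Ridge Regression with Linear Structure: The Exact Minimax Remainder in Sharp Oracle Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bing and Wang (2026) proved that kernel ridge regression with an unpenalized linear term satisfies an oracle inequality with leading constant one. We determine how small the remainder of this inequality can be. Under a fixed design, we compute its minimum over all predictors exactly, for every kernel, design, sample size and penalty level. An explicit average along the regularization path attains it. Under a random design, the same formula with population eigenvalues remains an achievable remainder, and it is asymptotically exact under mild conditions. It depends on the squares of the small eigenvalues, and so improves the earlier rate by polynomial factors for some kernels. We also construct a predictor that does not know the design distribution and achieves this quadratic dependence, with the same constant asymptotically, for every bounded kernel. Finally, we obtain the sharp minimax regret over linear functions plus a kernel ball, a misspecified counterpart of Pinsker's theorem.

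## 1 Introduction

Kernel ridge regression (KRR) shrinks every component of a signal, including its linear part. A simple remedy is to leave that part unpenalized. Consider independent observations $(X_i,Y_i)\in\mathcal X\times\mathbb R$, with $\mathcal X\subseteq\mathbb R^d$, such that
$$
Y_i=f^*(X_i)+\epsilon_i,\qquad \mathbb E[\epsilon_i\mid X_i]=0,\qquad \mathbb E[\epsilon_i^2\mid X_i]\le\sigma^2, \tag{1}
$$
where $\sigma>0$. Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H_K$. Bing and Wang (2026) study the predictor $\widehat f_\lambda=\langle\widehat\alpha,\cdot\rangle+\widehat g$ that solves
$$
\min_{\alpha\in\mathbb R^d,\ g\in\mathcal H_K}\ \frac1n\sum_{i=1}^n\big(Y_i-X_i^\top\alpha-g(X_i)\big)^2+\lambda\|g\|_K^2 .
$$
As in their work, we use throughout the in-sample risk $\mathcal R(f)=n^{-1}\sum_i\mathbb E f(X_i)^2$ and the oracle term
$$
\mathcal A_\lambda(f^*)=\inf_{\alpha\in\mathbb R^d,\ g\in\mathcal H_K}\Big\{\mathcal R(\langle\alpha,\cdot\rangle+g-f^*)+\lambda\|g\|_K^2\Big\}.
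$$
Let $\mu_j$ be the eigenvalues of the kernel under the design, and let $\nu_j\le\mu_j$ be its eigenvalues after linear functions are projected out. Their main result (Theorems 2 and 3) is
$$
\mathcal R(\widehat f_\lambda-f^*)\le\mathcal A_\lambda(f^*)+\frac{\sigma^2}{n}\times
\begin{cases}
d+\sum_j\big(\frac{\nu_j}{\nu_j+\lambda}\big)^2&\text{(fixed design)},\\[2pt]
d+\sum_j\min\{1,\mu_j/\lambda\}&\text{(random design)}.
\end{cases} \tag{2}
$$

The leading constant in (2) is one, but this says nothing about whether the remainder can be reduced. Define the remainder of a predictor, and the minimax remainder, by
$$
\Delta_\lambda(\widehat f)=\sup\big\{\mathcal R(\widehat f-f^*)-\mathcal A_\lambda(f^*)\big\},\qquad \Delta^*_\lambda=\inf_{\widehat f}\Delta_\lambda(\widehat f).
$$
The supremum is over all square-integrable $f^*$ and all noise satisfying (1). The infimum is over all predictors, which may be nonlinear and may depend on the design distribution.

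Our results are governed by the quantity
$$
D_\lambda=d+\sum_j\Big(1-\sqrt{\frac{\lambda}{\lambda+\nu_j}}\Big)^2 .
$$

* Under a fixed design, $\Delta_\lambda^*=\sigma^2D_\lambda/n$ exactly (Theorem 1). This improves every nonzero spectral term in (2), and no further improvement is possible.
* Under a random design, $\Delta^*_\lambda\le\sigma^2D_\lambda/n$ for every $n$, with no boundedness assumption. A lower bound matches it up to an explicit correction (Theorem 2). A small eigenvalue now costs at most $(\mu_j/2\lambda)^2$, compared with $\mu_j/\lambda$ in (2).
* This quadratic cost is achievable without knowing the design distribution, up to a factor $1+o(1)$, once $\sup_xK(x,x)\ll n\lambda/\log n$ (Theorem 3). It is not achievable in general when $\sup_xK(x,x)\asymp n\lambda$ (Proposition 1).
* Optimizing over $\lambda$ gives the minimax regret, including its constant, over the class for which Bing and Wang discuss minimax rates (Theorem 4).

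Apart from (2), the closest results concern well-specified models. Pinsker (1980) found the asymptotic minimax risk over ellipsoids, and Speckman (1985) found the minimax linear smoother with an unpenalized polynomial part. Our lower bounds use Gaussian priors as Pinsker's do. Pathak, Wainwright and Xiao (2024) characterize random-design minimax risks over ellipsoids, up to a constant factor, by a supremum over such priors. Formula (7) below is an exact counterpart for the remainder. The distinction between minimax risk and minimax regret is studied by Rakhlin, Sridharan and Tsybakov (2017).

Squared eigenvalues appear in the random-design ridge analysis of Hsu, Kakade and Zhang (2014), under conditions on leverage and approximation error. Mourtada and Rosasco (2022) and Mourtada, Vaškevičius and Zhivotovskiy (2023) give out-of-sample bounds in terms of $\sum_j\mu_j/(\mu_j+\lambda)$, under boundedness conditions. Takhanov and Assylbekov (2026) analyze unpenalized features through the projected kernel. To our knowledge, none of these works identifies $\Delta^*_\lambda$.

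*Notation.* We write $\mathbb Y$ for the response vector, $\mathbb X$ for the design matrix, $f(\mathbb X)=(f(X_i))_{i\le n}$ and $\mathbb K=(K(X_i,X_j)/n)_{i,j\le n}$. The matrix $Q$ projects onto the orthogonal complement of the columns of $\mathbb X$, and $K_x=K(x,\cdot)$. Scalar functions act on self-adjoint operators through their spectra. The $j$th largest eigenvalue is $\mathrm{ev}_j$, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. The letter $C$ denotes absolute constants. We put
$$
h(t)=\frac t{1+t},\qquad w(t)=1-\frac1{\sqrt{1+t}},
$$
so that $h=2w-w^2$ and $h(t)/2\le w(t)\le\min\{1,t/2\}$ for $t\ge0$.

## 2 Proposed Method

The risk depends only on fitted values, so a predictor may be specified by a vector in $\mathbb R^n$. Averaging this vector over tied design points turns it into a function and cannot increase the loss.

### 2.1 Averaging along the regularization path

Under a fixed design the oracle term is a quadratic form (Appendix A.1):
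$$
\mathcal A_\lambda(f)=\tfrac1n f(\mathbb X)^\top\mathbb G f(\mathbb X),\qquad \mathbb G=Q(I+Q\mathbb KQ/\lambda)^{-1}Q. \tag{3}
$$
The residual of $\widehat f_\lambda$ is $\mathbb G\mathbb Y$, so its squared bias is the quadratic form of $\mathbb G^2$. The oracle term allows the larger form $\mathbb G$, and the difference can be spent on reducing variance. We therefore propose
$$
\bar f=\frac2\pi\int_0^{\pi/2}\widehat f_{\lambda/\sin^2\vartheta}\,{\rm d}\vartheta .
$$
The classical identity
$$
\frac2\pi\int_0^{\pi/2}\frac{{\rm d}\vartheta}{1+t\sin^2\vartheta}=\frac1{\sqrt{1+t}} \tag{4}
$$
gives $\bar f(\mathbb X)=(I-\mathbb G^{1/2})\mathbb Y$. In the language of inverse problems, $w$ is the iterated Tikhonov filter of order $1/2$. The predictor $\bar f$ is again a linear function plus an element of $\mathcal H_K$. It requires one eigendecomposition and no new tuning parameter.

### 2.2 Removing the diagonal under a random design

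Under a random design, $\mathbb G$ can be replaced by any positive semi-definite matrix whose quadratic form is at most the oracle term *in expectation*. This helps because the diagonal of $\mathbb K$ can inflate its small eigenvalues. Kernel matrices with deleted diagonal were studied by Koltchinskii and Giné (2000). We delete the diagonal only from the low-variance part of the kernel, which we locate by sample splitting.

Fix $\kappa>0$ and $\eta\in(0,1/10]$, and let $m=n-\lceil\eta n\rceil$. Put
$$
J_i=1\{K(X_i,X_i)\le\kappa^2\},\qquad \xi_i=\frac{J_iK_{X_i}}{\sqrt\lambda},\qquad T_S=\frac1{|S|}\sum_{i\in S}\xi_i\otimes\xi_i .
$$
For each of the $n$ cyclic intervals $S\subset\{1,\dots,n\}$ of length $n-m$, proceed as follows.

1. Let $P_S$ project onto the span of the eigenvectors of $T_S$ with eigenvalue greater than $\eta$.
2. For $i,j\in S^c$, set $(\mathbb U_S)_{ij}=1\{i\ne j\}\langle\xi_i,(I-P_S)\xi_j\rangle_K/(m-1)$.
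3. If $\|\mathbb U_S\|_{\rm op}>2\eta$, set $\mathbb G_S=0$. Otherwise define the $n\times n$ matrix $\mathbb G_S\succeq0$ by
$$
y^\top\mathbb G_Sy=\min_{\alpha\in\mathbb R^d,\ g=P_Sg}\Big\{e^\top(I-\mathbb U_S)e+m\|g\|_K^2\Big\},\qquad e=\big(y_i-J_iX_i^\top\alpha-\langle g,\xi_i\rangle_K\big)_{i\in S^c}. \tag{5}
$$

With $\mathbb J={\rm diag}(J_i)$, the second predictor $\widetilde f$ is given by
$$
\widetilde{\mathbb G}=\frac1m\sum_S\mathbb G_S,\qquad \mathbb B=\Big(1-\frac1n\Big)\min\{\widetilde{\mathbb G},1\}^{1/2},\qquad \widetilde f(\mathbb X)=\mathbb Y-\mathbb B\mathbb J\mathbb Y. \tag{6}
$$
It is computable in polynomial time and uses neither $\sigma$ nor the design distribution.

## 3 Theoretical Analysis

Under a fixed design, let $\rho$ be the empirical measure of the $X_i$. Under a random design, the $X_i$ are i.i.d. and $\rho$ is their law.

**Assumption 1.** The kernel is symmetric and positive semi-definite, and $\Sigma=\int xx^\top{\rm d}\rho$ is finite and invertible. Under a random design, $K$ is also continuous and $\int K(x,x)\,{\rm d}\rho<\infty$.

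The last integral must be finite for (2) to be finite. If $\Sigma$ is singular, one can restrict to its range.

Let $L_K$ be the integral operator of $K$ on $L_2(\rho)$, with eigenvalues $\mu_j$. Let $\Pi^\perp$ project onto the orthogonal complement of the linear functions. Denote by $(\nu_j,\psi_j)$ the positive eigenvalues and orthonormal eigenfunctions of $\Pi^\perp L_K\Pi^\perp$. By interlacing, $\mu_{j+d}\le\nu_j\le\mu_j$. Under a fixed design, the $\nu_j$ are the positive eigenvalues of $Q\mathbb KQ$. We abbreviate $w_j=w(\nu_j/\lambda)$, so that $D_\lambda=d+\sum_jw_j^2$.

### 3.1 Prediction risk bounds under the fixed design

**Theorem 1.** *Assume (1), Assumption 1 and a fixed design. For every $\lambda>0$ and every $f^*$,*
$$
\mathcal R(\bar f-f^*)\le\mathcal A_\lambda(f^*)+\frac{\sigma^2}nD_\lambda .
$$
*No predictor has a smaller remainder, even under Gaussian noise. Hence $\Delta_\lambda^*=\sigma^2D_\lambda/n$.*

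*Proof.* See Appendix A.2.

The $j$th spectral term in the first line of (2) equals $w_j^2(2-w_j)^2$. It therefore exceeds the optimal term by a factor strictly between one and four. The factor approaches four for small eigenvalues.

**Remark 1 (Choosing $\lambda$).** The matrices $I-\mathbb G^{1/2}$ commute, have spectra in $[0,1]$, and decrease with $\lambda$. For Gaussian noise with known $\sigma$, Theorem 3.1 of Bellec and Yang (2020) aggregates any finite family of such smoothers to within $C\sigma^2/n$ of the best risk. The bound of Theorem 1 can thus be minimized over any finite grid of $\lambda$ at that cost.

### 3.2 Prediction risk bounds under the random design

The effect of sampling the design is measured by
$$
\mathcal E_\lambda=\mathbb E\,\frac{\ell(X)^2}{n+\ell(X)},\qquad \ell(x)=x^\top\Sigma^{-1}x+\sum_jw_j\psi_j(x)^2 .
$$
Under a fixed design we set $\mathcal E_\lambda=0$. For a finite list $F=(f_1,\dots,f_q)$ in $L_2(\rho)$, put $\Omega_F=n^{-1}\sum_jf_j(\mathbb X)f_j(\mathbb X)^\top$.

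**Theorem 2.** *Assume (1), Assumption 1 and a random design, and let $\lambda>0$.*

*(a) The minimax remainder is attained by a linear smoother depending on $\rho$, and*
$$
\frac n{\sigma^2}\Delta^*_\lambda=\sup_F\Big\{\mathbb E\,{\rm Tr}\,h(\Omega_F)-\sum_j\mathcal A_\lambda(f_j)\Big\}\ \in\ \big[D_\lambda-\mathcal E_\lambda,\ D_\lambda\big]. \tag{7}
$$

*(b) The predictor $\bar f$, which does not depend on $\rho$, satisfies*
$$
\mathcal R(\bar f-f^*)\le\mathcal A_\lambda(f^*)+\frac{\sigma^2}n\min\Big\{D_\lambda+4\mathcal E_\lambda,\ d+\sum_jw_j\Big\}.
$$

*(c) For fixed $(K,\rho,\lambda)$, one has $\mathcal E_\lambda\to0$ as $n\to\infty$. If $K(x,x)\le\kappa^2$ on $\mathcal X$, then*
$$
\mathcal E_\lambda\le2d+\frac{\kappa^2}{2n\lambda}\sum_jw_j\le 2d+\frac{\kappa^4}{4n\lambda^2}.
$$

*Proof.* See Appendix A.3.

Since $w_j<\min\{1,\mu_j/(2\lambda)\}$, part (b) improves the second line of (2) for every kernel and design. Whenever $\mathcal E_\lambda=o(D_\lambda)$, both $\Delta_\lambda(\bar f)$ and $\Delta^*_\lambda$ equal $(1+o(1))\sigma^2D_\lambda/n$.

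If the kernel has very many tiny eigenvalues, $\mathcal E_\lambda$ can exceed $D_\lambda$. The next theorem covers all spectra. Write $\overline D_\lambda=d+\sum_jw(\mu_j/\lambda)^2$, so that $D_\lambda\le\overline D_\lambda\le D_\lambda+d$.

**Theorem 3.** *Assume (1), Assumption 1 and a random design. Suppose that $n\ge2$, $\eta\le1/10$ and $n\eta^4\ge21\max\{1,\kappa^2/\lambda\}\log n$. Then, for every $f^*$,*
$$
\mathcal R(\widetilde f-f^*)\le\mathcal A_\lambda(f^*)+(1+C\sqrt\eta)\,\frac{\sigma^2}n\,\overline D_\lambda+\sigma^2\,\mathbb P\{K(X,X)>\kappa^2\}.
$$

*Proof.* See Appendix A.4.

The leading constant is exactly one, although $f^*$ is not assumed bounded. If $K(x,x)\le\kappa^2$ and $\lambda\le\kappa^2$, the last term vanishes and one can take $\sqrt\eta\asymp\{\kappa^2\log n/(n\lambda)\}^{1/8}$ once this is small. We have not optimized the exponent.

**Remark 2 (Gain over conditioning on the design).** Let $\rho$ be uniform on $\mathcal X=\{1,\dots,n^2\}$, let $K(x,x')=1\{x=x'\}$, and let $\lambda=n^{-a}$ with $1/2<a<1$. The random-design remainder in (2) has order $\sigma^2n^{a-1}$. With probability at least $1/2$ there are no ties, and then $\mathbb K=I/n$. By Theorem 1, any inequality that holds conditionally on the design has expected remainder at least of order $\sigma^2n^{2a-2}$. In contrast, $\overline D_\lambda\to1$, so Theorem 3 gives $(1+o(1))\sigma^2/n$. The gain is nearly a factor $n$ when $a$ is close to one.

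Some restriction on $\kappa^2/(n\lambda)$ is unavoidable when $\rho$ is unknown.

**Proposition 1.** *Let $\mathcal X=\{1,\dots,36n^2\}\subset\mathbb R$, $K(x,x')=1\{x=x'\}$ and $\lambda=1/(12n)$. For every predictor $\widehat f$ that does not depend on $\rho$, there is a $\rho$ with $\overline D_\lambda\le3$ and*
$$
\Delta_\lambda(\widehat f)\ge\frac{\sigma^2\log n}{32\,n}.
$$

*Proof.* See Appendix A.5.

### 3.3 Minimax regret

For $r>0$, let $\mathcal F_r=\{\langle\alpha,\cdot\rangle+g:\alpha\in\mathbb R^d,\ \|g\|_K\le r\}$. Bing and Wang obtain rate optimality for $f^*\in\mathcal F_1$ under a regularity condition on the eigenvalues. We allow arbitrary $f^*$ and consider
$$
{\rm Reg}(r)=\inf_{\widehat f}\ \sup\Big\{\mathcal R(\widehat f-f^*)-\inf_{f\in\mathcal F_r}\mathcal R(f-f^*)\Big\},
$$
with the same outer infimum and supremum as in $\Delta^*_\lambda$.

**Theorem 4.** *Assume (1), Assumption 1 and $\Pi^\perp L_K\Pi^\perp\ne0$, under either design. Let $\Psi$ be the minimum of $n\lambda r^2/\sigma^2+D_\lambda$ over $\lambda>0$, attained at $\lambda_*$. Then*
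$$
\Psi-C\Psi^{2/3}-\mathcal E_{\lambda_*}\ \le\ \frac n{\sigma^2}\,{\rm Reg}(r)\ \le\ \Psi .
$$

*Proof.* See Appendix A.6.

Under a fixed design, the relative error is $O(\Psi^{-1/3})$, uniformly over all kernels and designs.

**Remark 3 (Polynomial decay).** Fix a random design and a bounded kernel with $\mu_j\sim j^{-2\beta}$, where $\beta>1/2$. As $\lambda\to0$, comparison with an integral gives $\sum_jw_j\asymp\lambda^{-1/(2\beta)}$ and
$$
D_\lambda\sim I_\beta\,\lambda^{-1/(2\beta)},\qquad I_\beta=\int_0^\infty w(x^{-2\beta})^2\,{\rm d}x .
$$
By Theorem 2(c), $\mathcal E_\lambda=o(D_\lambda)$ if also $n\lambda\to\infty$. Therefore
$$
{\rm Reg}(r)\sim(2\beta+1)\,r^{2/(2\beta+1)}\Big(\frac{\sigma^2I_\beta}{2\beta n}\Big)^{2\beta/(2\beta+1)},
$$
and $\bar f$ attains this value.

The bound (2) has $2\beta/(2\beta-1)$ in place of $I_\beta$. This diverges as $\beta\downarrow1/2$, whereas $I_\beta\le5/4$. Pinsker's well-specified constant has $\int_0^1(1-x^\beta)^2{\rm d}x$ in that place. At $\beta=1$, the value from (2) is $2$, the exact value is $I_1=2-\pi/2\approx0.43$, and Pinsker's is $1/3$.

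**Remark 4 (Gaussian kernel in high dimension).** Let $X$ be uniform on $\{-1,1\}^d$, and take $K(x,x')=\exp(-\|x-x'\|^2/d)$, $n=d^3$ and $r=\sigma=1$. With $b=(1-e^{-4/d})/2$, the eigenvalues are $(1-b)^{d-k}b^k$, with multiplicity $\binom dk$.

The degree-two eigenvalues alone prevent the regret bound from the second line of (2) from being smaller than order $n^{-1/2}$. On the other hand, $D_\lambda\asymp d+(d\lambda)^{-2}$ for $\lambda\ge d^{-2}$. Hence $\lambda_*\asymp d^{-5/3}$, $\Psi\asymp d^{4/3}$ and $\mathcal E_{\lambda_*}=O(d)$. The minimax regret has order $n^{-5/9}$, and $\bar f$ attains it with the exact constant.

## 4 Extension to a Ridge Penalty on the Linear Part

For large $d$, Bing and Wang add $\mu\|\alpha\|^2$ to the criterion and to the oracle term. This is the case of the kernel $K'(x,x')=x^\top x'/\mu+K(x,x')/\lambda$, with penalty level one and no unpenalized part. The proofs of Theorems 1 and 2 apply with $d=0$ and $Q=I$.

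Thus the exact minimax remainder under a fixed design is
$$
\frac{\sigma^2}n\,{\rm Tr}\Big[w\Big(\frac{\mathbb X\mathbb X^\top}{n\mu}+\frac{\mathbb K}\lambda\Big)^2\Big].
$$
It is attained by averaging their ridge predictor along the ray $(\mu,\lambda)/\sin^2\vartheta$. Under a random design, the minimax remainder is at most $\sigma^2\,{\rm Tr}[w(L_{K'})^2]/n$.

## Appendix A: Main proofs for Section 3

### A.1 Preliminaries

Given the design, the errors are independent and centered. Any smoother $W=W(\mathbb X)$ therefore has risk at most
$$
\tfrac1n\,\mathbb E\|(I-W)f^*(\mathbb X)\|^2+\tfrac{\sigma^2}n\,\mathbb E\|W\|_F^2. \tag{8}
$$

For a bounded operator $E$ between Hilbert spaces,
$$
\min_g\big\{\|y-Eg\|^2+\|g\|^2\big\}=\langle y,(I+EE^*)^{-1}y\rangle, \tag{9}
$$
and the residual at the minimizer is $(I+EE^*)^{-1}y$. Minimizing over $\alpha$ first, and then applying (9) to $Eg=\Pi^\perp g/\sqrt\lambda$, gives
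$$
\mathcal A_\lambda(f)=\langle f,\mathcal Gf\rangle_\rho,\qquad \mathcal G=\Pi^\perp(I+\Pi^\perp L_K\Pi^\perp/\lambda)^{-1}\Pi^\perp .
$$
The same computation in $\mathbb R^n$ gives (3) and $\mathbb Y-\widehat f_\lambda(\mathbb X)=\mathbb G\mathbb Y$, whatever the rank of $\mathbb X$. Note that $\|I-\mathcal G^{1/2}\|_F^2=D_\lambda$.

The singular value decomposition of $E$ provides orthonormal $g_j\in\mathcal H_K$ with $\Pi^\perp g_j=\sqrt{\nu_j}\,\psi_j$. Put $t_j=\nu_j/\lambda$ and $s_j=\sqrt{1+t_j}-1$. Then
$$
h(s_j)=w_j,\qquad s_j\,\mathcal A_\lambda(\psi_j)=\frac{s_j}{1+t_j}=w_j-w_j^2. \tag{10}
$$

The first lemma uses standard convexity and leave-one-out arguments.

**Lemma 1.** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. in a separable Hilbert space, with $\mathbb E\|Z\|^2<\infty$. Put $\Lambda=\mathbb E\,Z\otimes Z$, $\widehat\Lambda=n^{-1}\sum_iZ_i\otimes Z_i$ and $l=\langle Z,(I+\Lambda)^{-1}Z\rangle$. Then*
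$$
{\rm Tr}\,h(\Lambda)-\mathbb E\frac{l^2}{n+l}\le\mathbb E\,{\rm Tr}\,h(\widehat\Lambda)\le{\rm Tr}\,h(\Lambda),\qquad \mathbb E\,{\rm Tr}\,w(\widehat\Lambda)\le{\rm Tr}\,w(\Lambda).
$$

*Proof.* The map $M\mapsto\langle z,M^{-1}z\rangle=\sup_u\{2\langle z,u\rangle-\langle u,Mu\rangle\}$ is convex and decreasing on $M\succeq I$. Jensen's inequality gives $\mathbb Eh(\widehat\Lambda)\preceq h(\Lambda)$. Applying this to $Z\sin\vartheta$ and using (4) gives the bound for $w$.

Next, $\mathbb E\,{\rm Tr}\,h(\widehat\Lambda)=\mathbb E\langle Z_1,(I+\widehat\Lambda)^{-1}Z_1\rangle$. By Jensen's inequality conditionally on $Z_1$, this is at least
$$
\mathbb E\big\langle Z,(I+\Lambda+Z\otimes Z/n)^{-1}Z\big\rangle=\mathbb E\frac{l}{1+l/n}=\mathbb El-\mathbb E\frac{l^2}{n+l}.
$$
Finally, $\mathbb El={\rm Tr}\,h(\Lambda)$. ∎

For the lower bounds, let the noise be $N(0,\sigma^2)$. Given a list $F$, draw $f^*=\sigma n^{-1/2}\sum_jz_jf_j$ with independent standard normal $z_j$. Conditionally on the design, $f^*(\mathbb X)\sim N(0,\sigma^2\Omega_F)$, and its posterior covariance is $\sigma^2h(\Omega_F)$. Every predictor therefore satisfies
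$$
\mathbb E_z\mathcal R(\widehat f-f^*)\ge\frac{\sigma^2}n\,\mathbb E\,{\rm Tr}\,h(\Omega_F),\qquad\text{while}\qquad \mathbb E_z\mathcal A_\lambda(f^*)=\frac{\sigma^2}n\sum_j\mathcal A_\lambda(f_j). \tag{11}
$$

**Lemma 2.** *Let $F$ consist of the $d$ coordinates of $x\mapsto a\Sigma^{-1/2}x$ and finitely many functions $a_j\psi_j$ with $a_j^2\le s_j$. Under either design,*
$$
\mathbb E\,{\rm Tr}\,h(\Omega_F)\ge d\,h(a^2)+\sum_jh(a_j^2)-\mathcal E_\lambda .
$$

*Proof.* Let $Z_i$ be the vector of values of $F$ at $X_i$. Then $\Omega_F$ and $\widehat\Lambda$ have the same nonzero eigenvalues. Under a fixed design, $\widehat\Lambda$ is diagonal with entries $a^2$ and $a_j^2$, so equality holds. Under a random design, $\Lambda$ is this diagonal matrix, and $l\le\ell(X)$ by (10). Apply Lemma 1, noting that $l^2/(n+l)$ increases with $l$. ∎

### A.2 Proof of Theorem 1

Take $W=I-\mathbb G^{1/2}$ in (8). By (3), the first term equals $\mathcal A_\lambda(f^*)$. The nonzero eigenvalues of $W$ are $1$, repeated $d$ times, and the $w_j$. Thus $\|W\|_F^2=D_\lambda$.

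For the lower bound, use (11) and Lemma 2 with $a_j^2=s_j$. The oracle term vanishes on linear functions, so (10) gives
$$
\frac n{\sigma^2}\Delta^*_\lambda\ge d\,h(a^2)+\sum_jw_j^2-\mathcal E_\lambda
$$
for any finite set of indices $j$. Let $a\to\infty$ and exhaust the indices. Under either design, this yields
$$
\frac n{\sigma^2}\Delta^*_\lambda\ge D_\lambda-\mathcal E_\lambda . \tag{12}
$$
Since $\mathcal E_\lambda=0$ under a fixed design, the theorem follows. ∎

### A.3 Proof of Theorem 2

**Part (a).** For a finite-rank $\Omega\succeq0$ and a Hilbert–Schmidt $W$, completing the square gives
$$
\|W\|_F^2+{\rm Tr}[(I-W)\Omega(I-W)^*]={\rm Tr}\,h(\Omega)+\|(W-h(\Omega))(I+\Omega)^{1/2}\|_F^2. \tag{13}
$$
Let $v(F)$ be the expression in braces in (7), and let $V=\sup_Fv(F)$. By (11), $\Delta^*_\lambda\ge\sigma^2V/n$.

The operator $\Omega=\sum_jf_j\otimes f_j$ on $L_2(\rho)$ has the same nonzero eigenvalues as the Gram matrix $(\langle f_i,f_j\rangle_\rho)$. Lemma 1, followed by (13) with $W=I-\mathcal G^{1/2}$, shows that
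$$
\mathbb E\,{\rm Tr}\,h(\Omega_F)\le{\rm Tr}\,h(\Omega)\le D_\lambda+\sum_j\mathcal A_\lambda(f_j).
$$
Hence $V\le D_\lambda$.

It remains to construct a smoother with remainder at most $\sigma^2V/n$. For square-integrable $W=W(\mathbb X)$, define
$$
\mathcal L(W,F)=\mathbb E\Big[\|W\|_F^2+{\rm Tr}\big((I-W)\Omega_F(I-W)^\top\big)\Big]-\sum_j\mathcal A_\lambda(f_j).
$$
Put $W_F=h(\Omega_F)$. By (13),
$$
\mathcal L(W_F,F)=v(F),\qquad \mathcal L(W,F)\ge v(F)+\mathbb E\|W-W_F\|_F^2 .
$$
For $t\in(0,1)$, the concatenated list $F_t=(\sqrt{1-t}\,F,\sqrt t\,F')$ satisfies
$$
\mathcal L(W,F_t)=(1-t)\mathcal L(W,F)+t\mathcal L(W,F'). \tag{14}
$$
Taking $t=1/2$ and $W=W_{F_{1/2}}$ gives
$$
V\ge\tfrac12v(F)+\tfrac12v(F')+\tfrac14\mathbb E\|W_F-W_{F'}\|_F^2 .
$$
Consequently, along every sequence with $v(F)\to V$, the matrices $W_F$ converge in $L_2$ to one and the same limit $W^*$.

Fix $F'$. For each $t$, choose $F$ with $v(F)\ge V-t^2$ and form $F_t$. By (14),
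$$
V\ge v(F_t)\ge(1-t)(V-t^2)+t\,\mathcal L(W_{F_t},F').
$$
Since $\mathcal L(W_{F_t},F')\ge v(F')$, we get $v(F_t)\to V$ as $t\to0$, and so $W_{F_t}\to W^*$. The same display gives $\mathcal L(W_{F_t},F')\le V+t$. Fatou's lemma along an almost surely convergent subsequence yields $\mathcal L(W^*,F')\le V$.

Now let $F'$ be the single function $\sqrt nf^*/\sigma$. By (8), the smoother $W^*$ has remainder at most $\sigma^2V/n$. Together with (12), this proves (a).

**Part (b).** Let $M=\mathbb E[K_XX^\top]\Sigma^{-1}$, a map from $\mathbb R^d$ to $\mathcal H_K$, and let $K_x^\perp=K_x-Mx$. Then $\langle g,K^\perp_x\rangle_K=(\Pi^\perp g)(x)$. As $\mathcal H_K$ is separable,
$$
K_X^\perp=\sum_j\sqrt{\nu_j}\,\psi_j(X)\,g_j\qquad\text{almost surely}. \tag{15}
$$
Conditionally on the design, the squared bias of $\bar f$ equals the empirical oracle term. Its expectation is at most $\mathcal A_\lambda(f^*)$, because the expectation of an infimum is at most the infimum of the expectations.

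For the variance, apply Lemma 1 to $Z=(\sqrt a\,\Sigma^{-1/2}X,\ K_X^\perp/\sqrt\lambda)$. The positive eigenvalues of $\Lambda$ are $a$, repeated $d$ times, and the $t_j$. Also $l\le2\ell(X)$, because $h\le2w$ and $h\le1$. Let $\mathbb K_a=(\langle Z_i,Z_j\rangle/n)_{i,j}$. Using first $w^2=2w-h$ and then $w^2\le w$, we obtain
$$
\mathbb E\,{\rm Tr}[w(\mathbb K_a)^2]\le\min\Big\{D_\lambda+4\mathcal E_\lambda,\ d+\sum_jw_j\Big\}.
$$
The matrix $\mathbb K_a$ is a fixed positive semi-definite matrix plus $a\mathbb X\Sigma^{-1}\mathbb X^\top/n$, and $Q\mathbb K_aQ=Q\mathbb KQ/\lambda$. Block inversion gives $(I+\mathbb K_a)^{-1}\to\mathbb G$ as $a\to\infty$. By bounded convergence, the same bound holds for $\mathbb E\|I-\mathbb G^{1/2}\|_F^2$. Now use (8).

**Part (c).** We have $\sum_jw_j\le\mathbb EK(X,X)/(2\lambda)$, so $\ell(X)$ is integrable. The first claim follows by dominated convergence.

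By (15), $(\sqrt{w_j}\psi_j(X))_j=BK_X^\perp$ for an operator $B$ with $\|B\|_{\rm op}^2=\sup_jw_j/\nu_j\le1/(2\lambda)$. Let $P$ project onto the range of $BM$, whose dimension is at most $d$. Then $\ell=\ell'+\ell''$, where
$$
\ell'=X^\top\Sigma^{-1}X+\|PBK_X^\perp\|^2,\qquad \ell''=\|(I-P)BK_X^\perp\|^2=\|(I-P)BK_X\|^2 .
$$
The second-moment operator of $BK_X^\perp$ is ${\rm diag}(w_j)\preceq I$. Thus $\mathbb E\ell'\le2d$ and $\mathbb E\ell''\le\sum_jw_j$, while $\ell''\le\kappa^2/(2\lambda)$. By Cauchy–Schwarz,
$$
\frac{\ell^2}{n+\ell}\le\frac{(\ell'+\ell'')^2}{\ell'+n}\le\ell'+\frac{(\ell'')^2}n .
$$
Taking expectations completes the proof. ∎

### A.4 Proof of Theorem 3

Put $k=\max\{1,\kappa^2/\lambda\}$, so that $\|\xi_i\|_K^2\le k$. Let $T=\mathbb E\,\xi_1\otimes\xi_1$, with eigenvalues $\tau_j\le\mu_j/\lambda$. The hypothesis implies
$$
k\le n,\qquad m\ge(1-2\eta)n,\qquad m-1\ge n/2,\qquad k/(m-1)\le\eta/2 .
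$$

We use Tropp (2015, Theorem 7.7.1). Let $H_i$ be independent centered symmetric matrices with $\|H_i\|_{\rm op}\le b$ and $\sum_i\mathbb EH_i^2\preceq V$, and put $v=\|V\|_{\rm op}$. Then, for $t\ge\sqrt v+b/3$,
$$
\mathbb P\Big\{\Big\|\sum_iH_i\Big\|_{\rm op}>t\Big\}\le\frac{8\,{\rm Tr}V}{v}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
$$
The inequality extends to trace-class operators by taking increasing finite-dimensional compressions.

**Step 1: typical samples.** Call an index set $A$ *good* if
$$
(1-\eta)T-\eta^2I\preceq T_A\preceq(1+\eta)T+\eta^2I. \tag{16}
$$
Fix $A$ with $|A|\ge\eta n$. Let $\zeta_i=(T+\eta I)^{-1/2}\xi_i$, $H_i=\zeta_i\otimes\zeta_i-\mathbb E\,\zeta_i\otimes\zeta_i$ and $b=k/\eta$. Then
$$
\|H_i\|_{\rm op}\le b,\qquad \|\mathbb EH_i^2\|_{\rm op}\le b,\qquad {\rm Tr}\,\mathbb EH_i^2\le b^2 .
$$
By raising the top eigenvalue of the variance, choose $V$ with $v=|A|b$ and ${\rm Tr}V\le2bv$. Taking $t=|A|\eta$ shows that $A$ fails to be good with probability at most
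$$
16b\exp\{-n\eta^4/(3k)\}\le n^{-6}.
$$

Fix a block $S$. Write $P^\perp=I-P_S$, $\mathbb U=\mathbb U_S$ and $\mathcal B=\{\|\mathbb U\|_{\rm op}>2\eta\}$. The matrix $(m-1)\mathbb U$ is a Gram matrix minus its diagonal, so $\mathbb U\succeq-(\eta/2)I$. If $i\in S^c$ and both $S$ and $S^c\setminus\{i\}$ are good, then
$$
{\rm ev}_1(\mathbb U)\le\|P^\perp T_{S^c\setminus\{i\}}P^\perp\|_{\rm op}+\frac k{m-1}\le(1+\eta)\frac{\eta+\eta^2}{1-\eta}+\eta^2+\frac\eta2\le2\eta .
$$
Neither of these two events involves $X_i$. Hence
$$
\mathbb P(\mathcal B\mid X_i)\le2n^{-6}\qquad\text{for every }i\in S^c. \tag{17}
$$

**Step 2: the bias.** Let $y=\mathbb Jf^*(\mathbb X)$. Fix $\alpha\in\mathbb R^d$ and $g\in\mathcal H_K$, and put
$$
e_i^0=y_i-J_iX_i^\top\alpha-\langle g,\xi_i\rangle_K,\qquad R_0=\mathbb E(e_1^0)^2+\|g\|_K^2 .
$$
The infimum of $R_0$ over $(\alpha,g)$ is at most $\mathcal A_\lambda(f^*)$.

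Use $(\alpha,P_Sg)$ in (5). Its residuals are $e_i=e_i^0+\langle P^\perp g,\xi_i\rangle_K$. Bounding row sums gives $\|\mathbb U\|_{\rm op}\le k$. Therefore, both on $\mathcal B$ and off it,
$$
y^\top\mathbb G_Sy\le e^\top(I-\mathbb U)e+m\|P_Sg\|_K^2+k\|e\|^2\,1_{\mathcal B}. \tag{18}
$$

Let $\mathbb E_S$ denote expectation given $(X_i)_{i\in S}$. For $i\in S^c$, put $u=P^\perp\mathbb E_S[e_i\xi_i]$. Since $\mathbb U$ has zero diagonal and the observations in $S^c$ are i.i.d.,
$$
\begin{aligned}
\tfrac1m\mathbb E_S[e^\top(I-\mathbb U)e]&=\mathbb E_Se_i^2-\|u\|_K^2\\
&\le\mathbb E_Se_i^2-2\langle P^\perp g,u\rangle_K+\|P^\perp g\|_K^2\\
&\le\mathbb E(e_i^0)^2+\|P^\perp g\|_K^2 .
\end{aligned}
$$
The last line follows by expanding $(e_i^0)^2=(e_i-\langle P^\perp g,\xi_i\rangle_K)^2$. The first two terms on the right of (18) thus have total expectation at most $mR_0$.

Also $e_i^2\le2(e_i^0)^2+2k\|g\|_K^2$, and this bound depends only on $X_i$. By (17), the last term of (18) has expectation at most $4k^2n^{-6}mR_0$. Summing over the $n$ blocks and using $k\le n$ gives
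$$
\tfrac1n\mathbb E\|\mathbb By\|^2\le(1-n^{-1})^2(1+4n^{-4})R_0\le R_0 .
$$
The squared bias of $\widetilde f$ is therefore at most $\mathcal A_\lambda(f^*)$.

**Step 3: reducing the variance to one block.** For $x\le1$, let $\chi(x)=(1-\sqrt{1-x})_+^2$. This function is convex, nondecreasing and at most one. Let $\mathbb H_S=I_{S^c}-\mathbb G_S$, where $I_{S^c}$ is the coordinate projection. Each index lies in exactly $m$ of the sets $S^c$. With $a=m/n$, it follows that
$$
a(I-\widetilde{\mathbb G})=\frac1n\sum_S\mathbb H_S .
$$
For $0<x\le1$,
$$
\sqrt{\frac{\chi(x)}{\chi(ax)}}=\frac{1+\sqrt{1-ax}}{a(1+\sqrt{1-x})}\le\frac{1+\sqrt{1-a}}a\le1+C\sqrt\eta .
$$
Convexity of ${\rm Tr}\,\chi$ now gives
$$
{\rm Tr}\,\chi(I-\widetilde{\mathbb G})\le\frac{1+C\sqrt\eta}n\sum_S{\rm Tr}\,\chi(\mathbb H_S). \tag{19}
$$

**Step 4: the variance of one block.** Let $q={\rm rank}\,P_S$ and suppose that $S$ is good. By (16) and the definition of $P_S$,
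$$
\tau_j\ge\eta/2\quad(j\le q),\qquad \tau_j\le2\eta\quad(j>q). \tag{20}
$$
Suppose also that $S^c$ is good and $\mathcal B$ does not occur. Put $\mathbb V=(\langle\xi_i,P_S\xi_j\rangle_K/m)_{i,j\in S^c}$.

By (9), minimizing over $g$ in (5), with $\alpha=0$, gives the matrix
$$
\big((I-\mathbb U)^{-1}+\mathbb V\big)^{-1}=(I+\mathbb V+\mathbb U')^{-1},\qquad \mathbb U'=\mathbb U(I-\mathbb U)^{-1}.
$$
Minimizing over $\alpha$ then subtracts a positive semi-definite matrix of rank at most $d$. Write $\gamma_j=({\rm ev}_j(\mathbb V+\mathbb U'))_+$. Interlacing gives
$$
{\rm Tr}\,\chi(\mathbb H_S)\le d+\sum_jw(\gamma_j)^2 .
$$

We have $\mathbb U'\preceq\mathbb U+5\eta^2I$ and $\mathbb V+\mathbb U\preceq(\langle\xi_i,\xi_j\rangle_K)_{i,j\in S^c}/(m-1)$. For $j\le q$, (16) and (20) therefore imply
$$
\gamma_j\le\tfrac m{m-1}\,{\rm ev}_j(T_{S^c})+5\eta^2\le(1+C\eta)\tau_j .
$$
For the other indices, $\gamma_{q+j}\le({\rm ev}_j(\mathbb U'))_+$, because ${\rm rank}\,\mathbb V\le q$. Since $w$ is increasing and concave, with $w(0)=0$ and $w(t)\le t/2$, we obtain
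$$
{\rm Tr}\,\chi(\mathbb H_S)\le d+(1+C\eta)\Big\{\sum_{j\le q}w(\tau_j)^2+\tfrac14\|\mathbb U\|_F^2\Big\}. \tag{21}
$$

Let $\theta_j={\rm ev}_j(P^\perp TP^\perp)$. Conditioning only on the block $S$, independence gives
$$
\mathbb E_S\|\mathbb U\|_F^2=\frac m{m-1}\sum_j\theta_j^2 .
$$
We claim that, whenever $S$ is good,
$$
\sum_j\theta_j^2\le(1+C\sqrt\eta)\sum_{j>q}\tau_j^2+Cq\eta^{5/2}. \tag{22}
$$
This is immediate if $q=0$. Otherwise, compression and two applications of (16) give, respectively,
$$
\theta_j\le\tau_j,\qquad \theta_j\le\frac{{\rm ev}_{q+j}(T_S)+\eta^2}{1-\eta}\le\frac{(1+\eta)\tau_{q+j}+2\eta^2}{1-\eta}.
$$
Let $N=q(1+\lceil1/\eta\rceil)$. Use the first bound for $j>N$. For $j\le N$, use the second together with $(x+x')^2\le(1+\sqrt\eta)x^2+(1+\eta^{-1/2})x'^2$. This yields
$$
\sum_j\theta_j^2\le(1+C\sqrt\eta)\sum_{j=q+1}^{q+N}\tau_j^2+CN\eta^{7/2}+\sum_{j>N}\tau_j^2 .
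$$
Exactly $q$ indices are counted twice. By monotonicity, their contribution is at most
$$
q\tau_N^2\le\frac q{N-q}\sum_{j>q}\tau_j^2\le\eta\sum_{j>q}\tau_j^2 .
$$
This proves (22).

By (20), $q\eta^2\le C\sum_{j\le q}w(\tau_j)^2$, and $\tau_j/2\le(1+2\eta)w(\tau_j)$ for $j>q$. The events required for (21) fail with total probability at most $4n^{-6}$, and ${\rm Tr}\,\chi(\mathbb H_S)\le n$ always. Combining these facts with (21) and (22), and using $\overline D_\lambda\ge1$, gives
$$
\mathbb E\,{\rm Tr}\,\chi(\mathbb H_S)\le(1+C\sqrt\eta)\overline D_\lambda. \tag{23}
$$

**Step 5: conclusion.** Separating the columns according to $J_i$ gives
$$
\|I-\mathbb B\mathbb J\|_F^2\le\|I-\mathbb B\|_F^2+\sum_i(1-J_i).
$$
By (6),
$$
\|I-\mathbb B\|_F\le\{{\rm Tr}\,\chi(I-\widetilde{\mathbb G})\}^{1/2}+n^{-1/2}.
$$
Since $n^{-1}\le\eta$, inequalities (19) and (23) imply
$$
\mathbb E\|I-\mathbb B\mathbb J\|_F^2\le(1+C\sqrt\eta)\overline D_\lambda+n\,\mathbb P\{K(X,X)>\kappa^2\}.
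$$
Step 2 and (8) complete the proof. ∎

### A.5 Proof of Proposition 1

Let $N=36n^2$ and $p=1/(4n)=3\lambda$. Let $\rho_0$ be uniform on $\mathcal X$. For $x\in\mathcal X$, let $\rho_x$ put mass $p$ on $x$ and spread the rest uniformly over the other points.

The eigenvalues $\mu_j$ are the point masses. Those that are at most $1/N$ contribute at most $1/(4N\lambda^2)=1$ to $\overline D_\lambda$. Thus $\overline D_\lambda\le3$ under all these laws.

Suppose that $\Delta_\lambda(\widehat f)\le B\sigma^2/n$ under each of them, with $B>0$. Take Gaussian noise and $a=\sigma\sqrt{32B}$. Under $\rho_x$, the function $f^*=a1_{\{x\}}$ satisfies
$$
\mathcal A_\lambda(f^*)\le\min_b\{p(a-b)^2+\lambda b^2\}=pa^2/4 .
$$
The risk at this function is therefore at most $pa^2/4+4pB\sigma^2=3pa^2/8$.

Define a law $\mathbb Q$ as follows. Choose $x\in\mathcal X$ and $\iota\in\{1,\dots,n\}$ uniformly. Draw the data from $(\rho_x,a1_{\{x\}})$, conditioned on $X_\iota$ being the only observation equal to $x$. This event has probability $p(1-p)^{n-1}\ge3p/4$. Consequently,
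$$
\mathbb E_{\mathbb Q}(\widehat f(X_\iota)-a)^2\le a^2/2,\qquad\text{so}\qquad \mathbb E_{\mathbb Q}|\widehat f(X_\iota)|\ge a/4 .
$$

Let $\mathbb P_0$ be the law of the data under $(\rho_0,f^*=0)$, with an independent uniform $\iota$. Then
$$
\frac{{\rm d}\mathbb Q}{{\rm d}\mathbb P_0}\le\Big(\frac N{N-1}\Big)^{n-1}\exp\Big(\frac{aY_\iota}{\sigma^2}-\frac{a^2}{2\sigma^2}\Big),
$$
whose second moment under $\mathbb P_0$ is at most $2e^{32B}$. Cauchy–Schwarz gives
$$
2B\sigma^2=\frac{a^2}{16}\le2e^{32B}\,\mathbb E_0\widehat f(X_\iota)^2\le\frac{2e^{32B}B\sigma^2}n .
$$
Hence $B\ge(\log n)/32$. ∎

### A.6 Proof of Theorem 4

The upper bound follows from Theorems 1 and 2(a), because
$$
\mathcal A_\lambda(f^*)\le\inf_{f\in\mathcal F_r}\mathcal R(f-f^*)+\lambda r^2 .
$$

For the lower bound, put $p_j=t_js_j/(1+t_j)^2$. Termwise differentiation, justified by $\sum_j\nu_j<\infty$, gives $-\lambda\,\partial_\lambda D_\lambda=\sum_jp_j$. In particular, $\partial_\lambda D_\lambda\to-\infty$ as $\lambda\downarrow0$, so a minimizer $\lambda_*\in(0,\infty)$ exists. Take $\lambda=\lambda_*$. Then
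$$
p:=\sum_jp_j=\frac{n\lambda r^2}{\sigma^2},\qquad \Psi=d+\sum_j(w_j^2+p_j)\ge1 .
$$

**Step 1: the prior.** Start from $a_j=\sqrt{s_j}$ and $b_j=h(t_j)a_j$. Direct calculation using (10) gives
$$
b_j^2/t_j=(a_j-b_j)b_j=p_j,\qquad h(a_j^2)-(a_j-b_j)^2=w_j^2+p_j\le1 .
$$
Let $\delta=\Psi^{-2/3}$ and $A=\Psi^{1/6}$, and make three changes.

* Discard the indices with $p_j>\delta p$. There are at most $1/\delta$ of them.
* Keep only finitely many of the others, losing at most $1$ from $\sum_j(w_j^2+p_j)$.
* Whenever $b_j>A$, replace both $a_j$ and $b_j$ by $A$.

Sums below run over the retained indices. Since $h(A^2)\ge1-A^{-2}$,
$$
d+\sum_j\big\{h(a_j^2)-(a_j-b_j)^2\big\}\ge\Psi-\delta^{-1}-1-A^{-2}\Psi\ge\Psi-3\Psi^{2/3}. \tag{24}
$$
The modified coefficients satisfy
$$
a_j^2\le s_j,\qquad b_j^2/t_j\le p_j,\qquad 0\le(a_j-b_j)b_j\le p_j,\qquad b_j^2\le4A^2w_j^2 .
$$
For the last inequality, use $s_j\le1$ and $h\le2w$ when $t_j\le3$, and use $w_j\ge1/2$ otherwise. Draw $f^*$ from the Gaussian prior in (11), with the list in Lemma 2.

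**Step 2: a comparator in $\mathcal F_r$.** Let $z_j$ be the Gaussian coefficient of $a_j\psi_j$, and put
$$
Z=\sum_jb_j^2z_j^2/t_j,\qquad \zeta=\min\{1,\sqrt{p/Z}\}.
$$
Let $f^\circ$ be the linear part of $f^*$ plus $\sigma n^{-1/2}\zeta\sum_jb_jz_j\psi_j$. Each $\psi_j$ differs from $g_j/\sqrt{\nu_j}$ by a linear function. Thus $f^\circ$ has a kernel component with squared norm $\sigma^2\zeta^2Z/(n\lambda)\le r^2$, and $f^\circ\in\mathcal F_r$.

As $\mathbb EZ\le p$, we have $0\le1-\zeta\le|Z-\mathbb EZ|/(2p)$. Expanding the fourth moment of the independent sum $Z-\mathbb EZ$ gives
$$
\mathbb E(1-\zeta)^4\le Cp^{-4}\Big(\sum_jp_j^2\Big)^2\le C\delta^2 .
$$
For nonnegative $c_j$, the $L_2$ norm of $\sum_jc_jz_j^2$ is at most $\sqrt3\sum_jc_j$. Write $a_j-\zeta b_j=(a_j-b_j)+(1-\zeta)b_j$, expand the square and apply Cauchy–Schwarz:
$$
\frac n{\sigma^2}\,\mathbb E_z\|f^*-f^\circ\|_\rho^2\le\sum_j(a_j-b_j)^2+C\sqrt\delta\,p+C\delta A^2\Psi\le\sum_j(a_j-b_j)^2+C\Psi^{2/3}. \tag{25}
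$$

**Step 3: conclusion.** By (11), Lemma 2 and (25),
$$
\frac n{\sigma^2}{\rm Reg}(r)\ge d\,h(a^2)+\sum_j\big\{h(a_j^2)-(a_j-b_j)^2\big\}-C\Psi^{2/3}-\mathcal E_{\lambda_*}.
$$
Letting $a\to\infty$ and applying (24) completes the proof. ∎
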